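\documentclass[11pt,reqno]{amsart}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\He}{\mathsf{H}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\Nm}{\mathbf{N}}
\newcommand{\Rm}{\mathbf{R}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\X}{\mathbf{X}}
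\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Gt}{\widetilde{\mathbf{G}}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\fn}[1]{\left|\!\left|\!\left|#1\right|\!\right|\!\right|}
\DeclareMathOperator{\tr}{tr}

\title[Conservatism of the anti-diagonal gain bound]{How conservative is the anti-diagonal $L_2$-$L_2$-gain bound for quadratic output systems?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The $L_2$-$L_2$ gain of a stable linear system whose outputs are quadratic in the state is bounded by norms of its bivariate transfer function along anti-diagonals. We determine how far this bound can be from the gain. For $n$ states and one output, the ratio is at most $2\sqrt n$, wherever the poles lie. For $p$ outputs and an unrestricted number of inputs, the worst ratio is of exact order $\sqrt{n\min\{n,p\}}$. A refined bound, obtained from the same Sylvester equations, is within $2\sqrt n$ of the gain for every $p$ and also covers bilinear outputs. The main tool is a state-weighted gain inequality with an optimal, dimension-free constant. Finally, under the exponential time hypothesis, no polynomial-time algorithm approximates the gain within a constant factor, even for one input and one output.
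\end{abstract}

\maketitle

\section{Introduction}

This paper concerns linear systems with quadratic outputs (\textsf{LQO} systems),
\begin{equation}\label{eq:sys}
\Sigma\;\left\{\;\begin{aligned}
\dot x(t)&=\A x(t)+\B u(t),\qquad x(0)=0,\\
y_i(t)&=x(t)^\T\M_i x(t)+u(t)^\T\Rm_i x(t),\qquad i=1,\dots,p.
\end{aligned}\right.
\end{equation}
Throughout, $\A\in\R^{n\times n}$ is Hurwitz, $\B\in\R^{n\times m}$, $\M_i=\M_i^\T\in\R^{n\times n}$, and $\Rm_i\in\R^{m\times n}$. We call $\Sigma$ \emph{purely quadratic} if all $\Rm_i$ vanish. With $\fn{\cdot}$ denoting the $L_2$-norm, the $L_2$-$L_2$ gain of $\Sigma$ is
\[
\gamma\coloneqq\sup_{u\neq0}\frac{\fn{y}}{\fn{u}^2}.
\]
If linear terms are added to the output, then scaling the input shows that $\gamma$ is still the smallest possible $c_2$ in an estimate $\fn{y}\le c_1\fn{u}+c_2\fn{u}^2$. We therefore leave such terms out.

Error estimates in model order reduction (\textsf{MOR}) of \textsf{LQO} systems are commonly stated for the peak of the output, as in \cite{BGD}. Hillebrecht \cite{Hil} recently obtained a computable estimate for its energy. Put $\F(\xi)\coloneqq(\iu\xi\I-\A)^{-1}\B$, so that the bivariate transfer function of a purely quadratic system is $\Gt_i(\iu\xi,\iu\eta)=\F(\eta)^\T\M_i\F(\xi)$. Then \cite[Thm.~2.1]{Hil} states that $\gamma\le\beta$, where
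\begin{equation}\label{eq:beta}
\beta^2\coloneqq\sum_{i=1}^p\sup_{\omega\in\R}\frac1{2\pi}\int_\R\bigl\|\Gt_i(\iu\xi,\iu(\omega-\xi))\bigr\|_F^2\dd\xi .
\end{equation}
This anti-diagonal bound plays the part that the $\mathcal H_\infty$-norm plays for linear outputs. The $\mathcal H_\infty$-norm, however, equals the gain, while $\beta$ is only known to lie above it. This raises the question studied here: \emph{does a large value of $\beta$ force a large gain, and how large can $\beta/\gamma$ be?} We are not aware of any earlier upper bound for this ratio.

Two lines of earlier work are closest. The first compares norms of transfer functions of degree $n$. The $\mathcal H_\infty$-norm of a strictly proper system is at most $2n$ times its Hankel norm \cite{Glo}, and the peak gain of a scalar discrete-time system is at most $2n+1$ times its $\mathcal H_\infty$-norm \cite{BD}. In contrast, comparisons between integral and supremum norms on the frequency axis depend on the poles \cite{BZ,IAAG}. Since \eqref{eq:beta} mixes an integral with a supremum, it is not evident that $\beta/\gamma$ is bounded for fixed $n$.

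The second line concerns multilinear forms. The proof of $\gamma\le\beta$ is an instance of the Cauchy--Schwarz estimate for weighted convolutions \cite{Tao}. Its finite-dimensional counterpart bounds a quadratic map on $\R^d$ by the norm of its matrix unfolding. An eigenvalue decomposition shows that this loses at most $\sqrt d$; see, e.g., \cite[Sec.~2.2]{HT}. Here $d$ would be the dimension of the space of input signals, which is infinite. We show that $4n$ can take its place.

Our results come in two stages. The first stage bounds the loss. Theorem~\ref{thm:weighted} shows that, at the price of a factor $2$, one factor $\fn{u}$ in the gain inequality can be replaced by the size of the current state. From this we deduce in Theorem~\ref{thm:main} that
\[
\gamma\le\beta_*\le2\sqrt n\,\gamma
\]
for every system \eqref{eq:sys}. Here $\beta_*\le\beta$ is computed from the Sylvester equations of \cite{Hil}, and $\beta_*=\beta$ for one output. Corollary~\ref{cor:mor} draws a consequence for \textsf{MOR} that does not depend on $n$.

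The second stage asks how much loss is unavoidable. For purely quadratic systems with arbitrarily many inputs, Theorem~\ref{thm:ratio} determines the worst value of $\beta/\gamma$ up to absolute constants, for all $n$ and $p$. Theorem~\ref{thm:hard} shows that, under the exponential time hypothesis, no bound computable in polynomial time is within a constant factor of $\gamma$, even for $m=p=1$. Section~\ref{sec:ex} contains explicit examples, one of which attains the order $\sqrt n$ with a single input and output. Section~\ref{sec:concl} lists what remains open.

\medskip
\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. The $L_2$-norm over an interval $J$ is $\fn{\cdot}_J$, and $\fn{\cdot}_4$ is the $L_4$-norm, with the Euclidean norm on the values. The same symbols are used for sequences. The operator and Hilbert--Schmidt norms are $\|\cdot\|_{\mathrm{op}}$ and $\|\cdot\|_{\mathrm{HS}}$. The controllability Gramian $\Q$ solves $\A\Q+\Q\A^\T+\B\B^\T=0$.

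\section{A state-weighted gain inequality}\label{sec:weighted}

We use two conventions in the proofs. First, inputs are taken from $L_2(\R,\R^m)$, with $x(t)=\int_{-\infty}^t\e^{\A(t-\tau)}\B u(\tau)\dd\tau$. Then $x$ is continuous and square integrable, and $x(\pm\infty)=0$. The map $u\mapsto y$ is continuous on $L_2$ and commutes with shifts, so $\gamma$ is unchanged. Second, we may restrict the system to its reachable subspace, which does not increase $n$, and choose coordinates in which $\Q=\I$. We call such a system \emph{normalized}.

The least input energy needed to reach a state $x$ is $x^\T\Q^{-1}x$. In particular $x(t)^\T\Q^{-1}x(t)\le\fn{u}^2$, so the next inequality implies $\fn{y}\le2\gamma\fn{u}^2$. It is much stronger when the input energy is spread over a long time. Its proof uses a local form of the gain inequality (Lemma~\ref{lem:local}) and an average over partitions of the time axis (Lemma~\ref{lem:cut}).

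\begin{theorem}\label{thm:weighted}
Let $(\A,\B)$ in \eqref{eq:sys} be controllable. Then every square integrable input satisfies
\begin{equation}\label{eq:weighted}
\int\frac{\|y(t)\|^2}{x(t)^\T\Q^{-1}x(t)}\dd t\le4\gamma^2\fn{u}^2,
\end{equation}
where the integrand is read as zero if $x(t)=0$. The constant $4$ is optimal, already among purely quadratic systems with $n=m=2$ and $p=1$.
\end{theorem}

\begin{lemma}\label{lem:local}
For a normalized system, every input, and every interval $J=(t_0,t_1)$ with $-\infty\le t_0<t_1\le\infty$,
\[
\fn{y}_J\le\gamma\bigl(\|x(t_0)\|^2+\fn{u}_J^2\bigr).
\]
\end{lemma}

\begin{proof}
Set the input to zero after $t_1$. If $t_0$ is finite, replace it before $t_0$ by
\begin{equation}\label{eq:steer}
t\mapsto\B^\T\e^{\A^\T(t_0-t)}a,\qquad a=x(t_0).
\end{equation}
Because $\Q=\I$, this signal has norm $\|a\|$ and produces the state $a$ at time $t_0$. The output on $J$ is therefore unchanged, and the new input has energy $\|x(t_0)\|^2+\fn{u}_J^2$.
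\end{proof}

\begin{lemma}\label{lem:cut}
For a normalized system, every input, and every nonnegative $\rho\in L_2(\R)$,
\[
\int_\R\rho(t)\|y(t)\|\dd t\le2\gamma\fn{u}\,\fn{\rho x}.
\]
\end{lemma}

\begin{proof}
We cut the axis into intervals of equal $\rho^2$-mass, in the spirit of Birman and Solomyak \cite{BS}, and average over the position of the cuts. By considering $\rho+\varepsilon\e^{-|t|}$ and letting $\varepsilon\to0$, we may assume $\rho>0$. Then $\phi(t)\coloneqq\int_{-\infty}^t\rho^2\dd\tau$ is an absolutely continuous increasing bijection from $\R$ onto $(0,\fn{\rho}^2)$.

Fix $h>0$. For $\theta\in(0,h)$, cut $\R$ at the points $t_k=\phi^{-1}(\theta+kh)$, where $k$ runs through the nonnegative integers with $\theta+kh<\fn{\rho}^2$. There are finitely many such points, possibly none. Each resulting interval $J$ has $\fn{\rho}_J^2\le h$. The Cauchy--Schwarz inequality and Lemma~\ref{lem:local} give
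\begin{equation}\label{eq:cut}
\int_\R\rho\|y\|\dd t\le\sqrt h\sum_J\fn{y}_J\le\gamma\sqrt h\Bigl(\fn{u}^2+\sum_k\|x(t_k)\|^2\Bigr).
\end{equation}
The mean of the last sum over $\theta$ is
\[
\frac1h\int_0^h\sum_k\|x(t_k)\|^2\dd\theta=\frac1h\int_0^{\fn{\rho}^2}\|x(\phi^{-1}(\sigma))\|^2\dd\sigma=\frac1h\fn{\rho x}^2 .
\]
Hence the left-hand side of \eqref{eq:cut} is at most $\gamma(h^{1/2}\fn{u}^2+h^{-1/2}\fn{\rho x}^2)$. Take the infimum over $h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weighted}]
Inequality \eqref{eq:weighted} does not depend on the state coordinates, so let $\Q=\I$. For $\varepsilon>0$ put $\rho=\|y\|/(\|x\|^2+\varepsilon)\in L_2(\R)$ and $Z_\varepsilon=\int\rho\|y\|\dd t<\infty$. Since $\fn{\rho x}^2\le Z_\varepsilon$, Lemma~\ref{lem:cut} yields $Z_\varepsilon\le4\gamma^2\fn{u}^2$. Monotone convergence as $\varepsilon\to0$ proves \eqref{eq:weighted}.

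For optimality, let $a>0$ and consider
\[
\dot x_1=-\tfrac12x_1+u_1,\qquad \dot x_2=-ax_2+au_2,\qquad y=x_1x_2 .
\]
Here $\Q=\operatorname{diag}(1,a/2)$. From $\sup|x_1|\le\fn{u_1}$ and $\fn{x_2}\le\fn{u_2}$ we get $\gamma\le\frac12$. Choose $u_2=\e^{-t}$ for $t\ge0$, zero before, and $u_1=\delta u_2$ with $\delta>0$. For $t>0$ we have $x_1(t)>0$, and $x_2(t)\to u_2(t)$ as $a\to\infty$. Thus the integrand $x_1^2x_2^2/(x_1^2+2x_2^2/a)$ tends to $u_2^2$. If \eqref{eq:weighted} holds with $C$ in place of $4$, Fatou's lemma gives $1\le C(1+\delta^2)/4$. Letting $\delta\to0$ shows $C\ge4$.
\end{proof}

\begin{remark}
By causality, \eqref{eq:weighted} implies for inputs starting at time zero that
\[
\fn{y}_{(0,T)}\le2\gamma\,\max_{t\le T}\bigl(x(t)^\T\Q^{-1}x(t)\bigr)^{1/2}\,\fn{u}_{(0,T)} .
\]
For a bounded input the right-hand side is $O(\sqrt T)$, whereas $\gamma\fn{u}_{(0,T)}^2$ may grow like $T$.
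\end{remark}

\section{A two-sided estimate from Sylvester equations}

We first arrange the solutions of the Sylvester equations of \cite{Hil} in a matrix that records the interaction between outputs and includes the bilinear terms.

\begin{definition}\label{def:W}
For $\omega\in\R$, let $\mathcal Y_{i,\omega}$ solve $(\A^\T-\iu\omega\I)\mathcal Y_{i,\omega}+\mathcal Y_{i,\omega}\A=\M_i$. Define the positive semidefinite matrix $\W(\omega)\in\Cx^{p\times p}$ by
\[
\W_{ij}(\omega)\coloneqq2\tr\bigl(\Nm_i(\omega)\Q\Nm_j(\omega)^\He\bigr),\qquad \Nm_i(\omega)\coloneqq\tfrac12\Rm_i-\B^\T\mathcal Y_{i,\omega},
\]
and set
\[
\beta_*^2\coloneqq\sup_{\omega\in\R}\lambda_{\max}(\W(\omega)),\qquad \beta^2\coloneqq\sum_{i=1}^p\sup_{\omega\in\R}\W_{ii}(\omega).
\]
\end{definition}

For purely quadratic systems, \cite[Thm.~3.3]{Hil} states that
\begin{equation}\label{eq:Wii}
\W_{ii}(\omega)=\frac1{2\pi}\int_\R\|\F(\omega-\xi)^\T\M_i\F(\xi)\|_F^2\dd\xi ,
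\end{equation}
so this definition of $\beta$ extends \eqref{eq:beta}. The representation
\begin{equation}\label{eq:Yint}
\mathcal Y_{i,\omega}=-\int_0^\infty\e^{-\iu\omega\tau}\e^{\A^\T\tau}\M_i\e^{\A\tau}\dd\tau
\end{equation}
shows that $\W$ is bounded and continuous, that $\W(-\omega)=\overline{\W(\omega)}$, and that normalizing the system does not change $\W$.

\begin{theorem}\label{thm:main}
Every system \eqref{eq:sys} satisfies
\[
\gamma\le\beta_*\le2\sqrt n\,\gamma\qquad\text{and}\qquad\beta_*\le\beta\le\sqrt p\,\beta_* .
\]
In particular, $\beta\le2\sqrt n\,\gamma$ for systems with one output.
\end{theorem}

The following lemma expresses $\gamma$ and $\beta_*$ through two norms of the same operators.

\begin{lemma}\label{lem:HS}
For each $w\in L_2(\R,\R^p)$ there is a unique self-adjoint operator $T_w$ on $L_2(\R,\R^m)$ with $\langle u,T_wu\rangle=\int w^\T y\dd t$ for all inputs $u$. It is a Hilbert--Schmidt operator, and
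\[
\gamma=\sup_{\fn{w}=1}\|T_w\|_{\mathrm{op}},\qquad\beta_*=\sup_{\fn{w}=1}\|T_w\|_{\mathrm{HS}} .
\]
\end{lemma}

\begin{proof}
Assume that the system is normalized. Put $\M_w=\sum_iw_i\M_i$, $\Rm_w=\sum_iw_i\Rm_i$, and
\[
\Y_w(t)\coloneqq\int_0^\infty\e^{\A^\T\tau}\M_w(t+\tau)\e^{\A\tau}\dd\tau,\qquad \Nm_w\coloneqq\tfrac12\Rm_w+\B^\T\Y_w .
\]
The function $\Y_w$ is symmetric, bounded and square integrable, and $-\dot\Y_w=\A^\T\Y_w+\Y_w\A+\M_w$. Consequently,
\[
\tfrac{\mathrm d}{\mathrm dt}\,(x^\T\Y_wx)=-x^\T\M_wx+2u^\T\B^\T\Y_wx .
\]
Integration over $\R$ gives $\int w^\T y\dd t=2\int u^\T\Nm_wx\dd t$. Hence we can take $T_w=V+V^*$, where $V$ is the integral operator with kernel $\Nm_w(t)\e^{\A(t-\tau)}\B$ for $\tau<t$ and zero otherwise. Uniqueness follows by polarization. The formula for $\gamma$ follows by exchanging the suprema over $u$ and $w$.

The kernels of $V$ and $V^*$ have disjoint supports, and $\Q=\I$. Therefore
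\[
\|T_w\|_{\mathrm{HS}}^2=2\|V\|_{\mathrm{HS}}^2=2\int_\R\|\Nm_w(t)\|_F^2\dd t .
\]
By \eqref{eq:Yint}, the Fourier transform of $\Nm_w$ is $\sum_i\widehat w_i(\omega)\overline{\Nm_i(\omega)}$. Plancherel's theorem thus gives
\[
\|T_w\|_{\mathrm{HS}}^2=\frac1{2\pi}\int_\R\widehat w(\omega)^\He\W(\omega)\widehat w(\omega)\dd\omega\le\beta_*^2\fn{w}^2 .
\]
For the reverse inequality, fix $\omega_0>0$. Let $\widehat w$ equal a leading eigenvector of $\W(\omega_0)$ on a short interval around $\omega_0$, its conjugate on the mirrored interval, and zero elsewhere. Then $w$ is real, and $\|T_w\|_{\mathrm{HS}}^2/\fn{w}^2$ tends to $\lambda_{\max}(\W(\omega_0))$ as the interval shrinks. Since $\lambda_{\max}(\W(\cdot))$ is even and continuous, this completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The second chain follows from $\W_{ii}\le\lambda_{\max}(\W)\le\tr\W$, and $\gamma\le\beta_*$ follows from Lemma~\ref{lem:HS}. For the remaining inequality, normalize the system and let $\fn{w}=1$. Put $\rho(t)=\|w(t)\|$ and consider the operator $S\colon u\mapsto\rho x$. Its kernel is $\rho(t)\e^{\A(t-\tau)}\B$ for $\tau<t$, so
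\[
\|S\|_{\mathrm{HS}}^2=\fn{\rho}^2\tr\Q=n .
\]
Let $(u_k)$ be an orthonormal basis of eigenvectors of $T_w$, with eigenvalues $\lambda_k$. Lemma~\ref{lem:cut} gives
\[
|\lambda_k|=|\langle u_k,T_wu_k\rangle|\le2\gamma\fn{Su_k}.
\]
Summing the squares, we obtain $\|T_w\|_{\mathrm{HS}}^2\le4\gamma^2\|S\|_{\mathrm{HS}}^2=4n\gamma^2$. Now apply Lemma~\ref{lem:HS}.
\end{proof}

\begin{remark}
For systems with bilinear terms, \cite[Thm.~6.1]{Hil} uses the constant $c_2=\beta_{\M}+\beta_{\Rm}$. Here $\beta_{\M}$ is the bound \eqref{eq:beta} for the purely quadratic part, and $\beta_{\Rm}^2=\sum_i\tr(\Rm_i\Q\Rm_i^\T)$ is a sum of squared $\mathcal H_2$-norms. The triangle inequality gives $|\beta-\beta_{\M}|\le\beta_{\Rm}/\sqrt2$. Letting $\omega\to\infty$ in Definition~\ref{def:W} gives $\beta_{\Rm}/\sqrt2\le\beta$. Hence
\[
\beta_*\le\beta\le c_2\le(2+\sqrt2)\beta\le7\sqrt{np}\,\gamma .
\]
\end{remark}

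In \textsf{MOR} the dimension $n$ is large, but it can be removed from the comparison. Write $\Sigma-\widehat\Sigma$ for the system whose output is the difference of the two outputs. For $r\ge1$ let
\[
d_r\coloneqq\inf\gamma(\Sigma-\widehat\Sigma),\qquad d_r^*\coloneqq\inf\beta_*(\Sigma-\widehat\Sigma),
\]
where $\widehat\Sigma$ runs through the systems \eqref{eq:sys} with at most $r$ states. Thus $d_r$ is the best achievable error, and $d_r^*$ is the best error that $\beta_*$ can certify.

\begin{corollary}\label{cor:mor}
For every system \eqref{eq:sys} and every $r\ge1$,
\[
d_r\le d_r^*\le7\sqrt r\sum_{k\ge0}2^{k/2}d_{2^kr}.
\]
In particular, if $d_r\le Cr^{-\alpha}$ for all $r$ and some $\alpha>\frac12$, then $d_r^*\le7C(1-2^{1/2-\alpha})^{-1}r^{1/2-\alpha}$.
\end{corollary}

\begin{proof}
The first inequality is $\gamma\le\beta_*$. For the second we use the dyadic telescoping argument familiar from approximation theory. Let $K\ge0$ be minimal with $2^Kr\ge n$, and put $\Sigma_K=\Sigma$. For $k<K$ choose $\Sigma_k$ with at most $2^kr$ states and $\gamma(\Sigma-\Sigma_k)\le d_{2^kr}+\varepsilon$. By Lemma~\ref{lem:HS}, both $\gamma$ and $\beta_*$ are seminorms of the input-output map. The system $\Sigma_{k+1}-\Sigma_k$ has at most $3\cdot2^kr$ states and gain at most $2(d_{2^kr}+\varepsilon)$. Theorem~\ref{thm:main} therefore gives
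\[
\beta_*(\Sigma-\Sigma_0)\le\sum_{k<K}\beta_*(\Sigma_{k+1}-\Sigma_k)\le4\sqrt{3r}\sum_{k<K}2^{k/2}(d_{2^kr}+\varepsilon).
\]
Let $\varepsilon\to0$ and use $4\sqrt3<7$.
\end{proof}

\section{The worst-case ratio for several outputs}

Theorem~\ref{thm:main} gives $\beta\le2\sqrt{np}\,\gamma$. For purely quadratic systems, this is the correct order up to $p=n$. Beyond that point the order of the worst ratio no longer grows.

\begin{theorem}\label{thm:ratio}
Let $C(n,p)$ be the supremum of $\beta/\gamma$ over all purely quadratic systems with $\gamma>0$, $n$ states, $p$ outputs, and any number of inputs. Then, for all $n,p\ge1$,
\[
\tfrac18\sqrt{n\min\{n,p\}}\le C(n,p)\le4\sqrt{n\min\{n,p\}} .
\]
\end{theorem}

The difficulty is that each output in \eqref{eq:beta} selects its own frequency $\omega$. Lemma~\ref{lem:point} bounds the transfer function pointwise, and Lemma~\ref{lem:KW} allows us to exchange the sum over outputs with a supremum. For a normalized system and $r\ge0$, define
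\[
\mathcal B_r\coloneqq\{\F(\xi)f\mid\xi\in\R,\ f\in\Cx^m,\ \|f\|\le1,\ \|\F(\xi)f\|\le r\}.
\]

\begin{lemma}\label{lem:point}
For a normalized purely quadratic system and all $a,b\in\mathcal B_r$,
\[
\sum_{i=1}^p|b^\T\M_ia|^2\le8\gamma^2r^2 .
\]
\end{lemma}

\begin{proof}
Let $x_u$ and $x_v$ be the states produced by complex inputs $u$ and $v$. For real $w$, polarization and bilinearity give $\int x_v^\T\M_wx_u\dd t=\int v^\T T_wu\dd t$. Complexification preserves the norm of $T_w$, so this integral has modulus at most $\gamma\fn{w}\fn{u}\fn{v}$. Splitting a complex $w$ into its real and imaginary parts, we obtain
\begin{equation}\label{eq:bil}
\int_\R\sum_i|x_v^\T\M_ix_u|^2\dd t\le2\gamma^2\fn{u}^2\fn{v}^2 .
\end{equation}
We may assume $r>0$. Write $a=\F(\xi)f$ with $\|f\|\le1$. Let $u$ be the signal \eqref{eq:steer} before $t_0=0$, equal to $f\e^{\iu\xi t}$ on $(0,r^2)$, and zero afterwards. Then $\fn{u}^2\le2r^2$, and $x_u(t)=a\e^{\iu\xi t}$ on $(0,r^2)$. Construct $v$ from $b$ in the same way. Restricting the integral in \eqref{eq:bil} to $(0,r^2)$ yields $r^2\sum_i|b^\T\M_ia|^2\le8\gamma^2r^4$.
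\end{proof}

The second lemma is classical. We recall its proof by the determinant argument of Kiefer and Wolfowitz \cite{KW}.

\begin{lemma}\label{lem:KW}
For every nonempty bounded set $\mathcal B\subset\Cx^n$ and all $z_1,\dots,z_p\in\Cx^n$,
\[
\sum_i\sup_{b\in\mathcal B}|b^\T z_i|^2\le n\sup_{b\in\mathcal B}\sum_i|b^\T z_i|^2 .
\]
\end{lemma}

\begin{proof}
After taking the closure and passing to the linear span, we may assume that $\mathcal B$ is compact and spans $\Cx^n$. Let $\mathbf D$ maximize the determinant on the convex hull of $\{bb^\He\mid b\in\mathcal B\}$. It is positive definite. Differentiating $\log\det((1-t)\mathbf D+tbb^\He)$ at $t=0$ gives $b^\He\mathbf D^{-1}b\le n$ on $\mathcal B$. Thus $|b^\T z_i|^2\le n\,z_i^\T\mathbf D\overline{z_i}$ by the Cauchy--Schwarz inequality. Finally, $\sum_iz_i^\T\mathbf D\overline{z_i}$ is a convex combination of the numbers $\sum_i|b^\T z_i|^2$.
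\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ratio}]
\emph{Upper bound.} By Theorem~\ref{thm:main}, it suffices to prove $\beta\le4n\gamma$ for normalized systems. Choose an orthonormal basis $f_1(\xi),\dots,f_m(\xi)$ of right singular vectors of $\F(\xi)$, measurably in $\xi$. The vectors $a_j(\xi)=\F(\xi)f_j(\xi)$ are mutually orthogonal. Put $r_j(\xi)=\|a_j(\xi)\|$ and
\[
g_i(\xi)\coloneqq\sum_{j=1}^m\ \sup_{b\in\mathcal B_{r_j(\xi)}}|b^\T\M_ia_j(\xi)|^2 .
\]
Lemmas~\ref{lem:point} and~\ref{lem:KW} give
\begin{equation}\label{eq:g}
\sum_ig_i(\xi)\le8n\gamma^2\sum_jr_j(\xi)^2=8n\gamma^2\|\F(\xi)\|_F^2 .
\end{equation}
We claim that
\[
\|\F(\eta)^\T\M_i\F(\xi)\|_F^2=\sum_{j,k}|a_k(\eta)^\T\M_ia_j(\xi)|^2\le g_i(\xi)+g_i(\eta).
\]
To see this, fix $j$ and sum over those $k$ with $r_k(\eta)\le r_j(\xi)$. The result is the maximum of $|b^\T\M_ia_j(\xi)|^2$ over the combinations $b=\sum_kc_ka_k(\eta)$ of these vectors with $\sum_k|c_k|^2\le1$. By orthogonality, each such $b$ lies in $\mathcal B_{r_j(\xi)}$. Hence the pairs with $r_k(\eta)\le r_j(\xi)$ contribute at most $g_i(\xi)$. Since $\M_i$ is symmetric, the remaining pairs contribute at most $g_i(\eta)$.

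By the claim and \eqref{eq:Wii}, we have $\W_{ii}(\omega)\le\frac1\pi\int g_i\dd\xi$ for every $\omega$. Since $\int\|\F\|_F^2\dd\xi=2\pi\tr\Q=2\pi n$, inequality \eqref{eq:g} gives $\beta^2\le16n^2\gamma^2$.

\emph{Lower bound.} Take $m=n$, $\A=-\frac12\I$ and $\B=\I$, and put
\[
\mu^2\coloneqq\sum_i\|\M_i\|_F^2,\qquad \kappa\coloneqq\max_{a\in\R^n,\ \|a\|=1}\|(a^\T\M_ia)_i\| .
\]
Then $\Q=\I$ and $\mathcal Y_{i,\omega}=-\M_i/(1+\iu\omega)$, so $\beta=\sqrt2\,\mu$. Moreover $\sup\|x\|\le\fn{u}$ and $\fn{x}\le2\fn{u}$, so $\gamma\le2\kappa$.

Let $q=\min\{n,p\}$. For $i\le q$ choose $\M_i=(\mathbf Z_i+\mathbf Z_i^\T)/2$, where all entries of the $\mathbf Z_i$ are independent standard Gaussians. Let $\M_i=0$ for $i>q$. Then $\mu$ is the length of a standard Gaussian vector of dimension $d=qn(n+1)/2$. Comparison with its $\ell_1$-norm gives $\mathbb E\mu\ge\sqrt{2d/\pi}\ge n\sqrt{q/\pi}$.

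Further, $\kappa$ is at most the maximum of $\sum_ic_i\,a^\T\mathbf Z_ib$ over real unit vectors $a,b,c$. Compare this process with $z_1^\T a+z_2^\T b+z_3^\T c$, where $z_1,z_2,z_3$ are independent standard Gaussian vectors. For two triples with inner products $s_1,s_2,s_3\in[-1,1]$, the variances of the increments satisfy
\[
2-2s_1s_2s_3\le6-2(s_1+s_2+s_3).
\]
Indeed, both sides are affine in each variable, and the inequality holds at the corners of the cube. The Sudakov--Fernique inequality \cite[Sec.~7.2]{Ver} says that the expected maxima are ordered in the same way. Hence $\mathbb E\kappa\le2\sqrt n+\sqrt q\le3\sqrt n$. Some nonzero realization therefore has $\mu/\kappa\ge\sqrt{nq}/(3\sqrt\pi)$. It satisfies $\beta/\gamma\ge\sqrt{nq}/(3\sqrt{2\pi})\ge\sqrt{nq}/8$.
\end{proof}

\begin{remark}
By Theorem~\ref{thm:main}, the systems just constructed satisfy $\beta/\beta_*\ge\frac1{16}\sqrt{\min\{n,p\}}$. Passing from $\beta$ to $\beta_*$ can thus improve the bound by an arbitrarily large factor.
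\end{remark}

\section{Hardness for a single input and output}

One might hope that a different efficiently computable bound is within a constant factor of the gain. We relate this to the matrix norm
\[
\|\X\|_{2\to4}\coloneqq\max_{\|a\|=1}\Bigl(\sum_i(\X a)_i^4\Bigr)^{1/4}.
\]
The exponential time hypothesis (\textsf{ETH}) asserts that 3-SAT requires exponential time. By \cite[Thms.~2.5 and~9.4]{BBH}, \textsf{ETH} implies that for fixed $0<\varepsilon<\frac12$ no polynomial-time algorithm approximates $\|\X\|_{2\to4}$ for $N\times N$ matrices within the factor $\exp((\log N)^\varepsilon)$.

\begin{theorem}\label{thm:hard}
From a rational $N\times N$ matrix $\X$ one can compute in polynomial time a purely quadratic system with rational entries, $m=p=1$, and $\M_1$ positive semidefinite, such that
\[
\tfrac1{16}\|\X\|_{2\to4}^2\le\gamma\le16\|\X\|_{2\to4}^2 .
\]
Hence, under \textsf{ETH}, no polynomial-time algorithm approximates the gain of such systems within a constant factor, or within $\exp((\log n)^\varepsilon)$ for any fixed $0<\varepsilon<\frac12$.
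\end{theorem}

The main step is to transmit the $N$ coordinates of a vector through one scalar signal. This is done in discrete time by the next proposition, which is proved in Appendix~\ref{app}. We abbreviate $\nu=\|\X\|_{2\to4}$.

\begin{proposition}\label{prop:fir}
From $\X$ one can compute in polynomial time vectors $c_1,\dots,c_D\in\mathbb Q^N$ such that the norm $\Gamma$ of the map $v\mapsto\sum_{\ell=1}^Dc_\ell\,v(\cdot-\ell)$ from $\ell_2(\Z)$ to $\ell_4(\Z,\R^N)$ satisfies $\nu\le\Gamma\le3\nu$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Testing with a unit impulse gives $\|c_\ell\|\le3\nu$. With $k=36^4D^5$, define
\[
\mathbf H_0(s)=\frac1{s+1}\sum_{\ell=1}^Dc_\ell\,\e^{-\ell s},\qquad \mathbf H(s)=\frac1{s+1}\sum_{\ell=1}^Dc_\ell\Bigl(1+\frac sk\Bigr)^{-k\ell}.
\]
For a transfer function, let $\|\cdot\|_{2\to4}$ denote the induced norm from $L_2$ to $L_4$. The stable system
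\[
\dot x_0=-x_0+u,\qquad \dot x_j=k(x_{j-1}-x_j)\quad(1\le j\le kD),\qquad y=\Bigl\|\sum_\ell c_\ell\,x_{k\ell}\Bigr\|^2
\]
has polynomial size and gain $\gamma=\|\mathbf H\|_{2\to4}^2$. We estimate $\mathbf H_0$ first and then $\mathbf H-\mathbf H_0$.

Let $\dot v+v=u$, so that $\fn{u}^2=\fn{v}^2+\fn{\dot v}^2$ and the output of $\mathbf H_0$ is $z=\sum_\ell c_\ell v(\cdot-\ell)$. On an interval of length one, $\max v^2\le\int(v^2+2|v\dot v|)\dd t\le\int(2v^2+\dot v^2)\dd t$. Hence $\sum_{j\in\Z}v(j+\sigma)^2\le2\fn{u}^2$ for each $\sigma$, and
\[
\fn{z}_4^4\le\Gamma^4\int_0^1\Bigl(\sum_{j\in\Z}v(j+\sigma)^2\Bigr)^2\dd\sigma\le2\Gamma^4\fn{u}^4 .
\]
Conversely, choose $v(j+\sigma)=v_j\sin(\pi\sigma)$ for $0\le\sigma\le1$, where $(v_j)$ is a unit vector in $\ell_2(\Z)$. Then $\fn{u}^2=(1+\pi^2)/2$, and $\int_0^1\sin^4(\pi\sigma)\dd\sigma=\frac38$. It follows that $\|\mathbf H_0\|_{2\to4}^4\ge\frac32(1+\pi^2)^{-2}\Gamma^4\ge\Gamma^4/81$. Together,
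\begin{equation}\label{eq:H0}
\nu/3\le\|\mathbf H_0\|_{2\to4}\le3\cdot2^{1/4}\nu .
\end{equation}

For a scalar transfer function $h$, the Hausdorff--Young and H\"older inequalities give $\|h\|_{2\to4}^4\le\frac1{2\pi}\int|h(\iu\xi)|^4\dd\xi$. From $|\e^{-\iu a}-(1+\iu a)^{-1}|\le a^2/2$ for real $a$, we get
\[
\bigl|\e^{-\iu\ell\xi}-(1+\iu\xi/k)^{-k\ell}\bigr|^4\le\min\Bigl\{2,\frac{\ell\xi^2}{2k}\Bigr\}^4\le\frac{4\ell\xi^2}k .
\]
Since $\frac1{2\pi}\int\xi^2(1+\xi^2)^{-2}\dd\xi=\frac14$, this yields
\[
\|\mathbf H-\mathbf H_0\|_{2\to4}\le\sum_\ell\|c_\ell\|(\ell/k)^{1/4}\le3\nu D(D/k)^{1/4}=\nu/12 .
\]
With \eqref{eq:H0} we obtain $\nu/4\le\|\mathbf H\|_{2\to4}\le4\nu$, which proves the first assertion.

An approximation of $\gamma$ within a factor $K$ now gives one of $\nu$ within $16\sqrt K$. As $\log n=O(\log N)$, the second assertion follows from the result of \cite{BBH} with an exponent between $\varepsilon$ and $\frac12$.
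\end{proof}

\section{Examples}\label{sec:ex}

The order $\sqrt n$ already occurs when there is one input and the output is the stored energy. Consider the chain
\[
\dot x_j=-\tfrac12x_j-\sum_{k<j}x_k+u\quad(1\le j\le n),\qquad y=\|x\|^2 .
\]
Here $\A+\A^\T=-\B\B^\T$, so $\Q=\I$. The transfer function from $u$ to $x_j$ is $(s-\frac12)^{j-1}/(s+\frac12)^j$. Thus $\|\F(\xi)\|^2=n/(\xi^2+\frac14)\le4n$. Taking $\omega=0$ in \eqref{eq:beta}, and using $\fn{y}\le\sup\|x\|\,\fn{x}$, we find
\[
\beta^2\ge\frac1{2\pi}\int_\R\frac{n^2}{(\xi^2+\frac14)^2}\dd\xi=2n^2,\qquad\gamma^2\le4n .
\]
For purely quadratic systems with $m=p=1$, the supremum of $\beta/\gamma$ therefore lies between $\sqrt{n/2}$ and $2\sqrt n$, for every $n$.

Bilinear outputs come closer to the constant in Theorem~\ref{thm:main}. Split the input as $u=(u',u'')\in\R^n\times\R^n$ and let
\[
\dot x=-\tfrac12x+u',\qquad y=x^\T u'' .
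\]
Then $\fn{y}\le\fn{u'}\fn{u''}$, so $\gamma\le\frac12$, while $\W(\omega)=n/2$ for all $\omega$. Hence $\beta_*/\gamma\ge\sqrt{2n}$. For each $n$, the factor $2\sqrt n$ in Theorem~\ref{thm:main} is thus within $\sqrt2$ of the best possible.

\section{Conclusion}\label{sec:concl}

The anti-diagonal bound is equivalent to the gain with constants that do not depend on the poles. For purely quadratic systems with arbitrarily many inputs, its worst-case loss has order $\sqrt{n\min\{n,p\}}$. The refined bound $\beta_*$ loses at most $2\sqrt n$ for all systems \eqref{eq:sys}. Under \textsf{ETH}, every polynomial-time bound has an unbounded loss, even for one input and one output.

Two questions are left open. The best constant $c$ in $\beta_*\le c\sqrt n\,\gamma$ lies in $[\sqrt2,2]$, and we have not determined it. Moreover, the factor excluded by Theorem~\ref{thm:hard} is far smaller than $\sqrt n$, so polynomial-time bounds with a smaller order of loss may exist.

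\appendix
\section{Proof of Proposition~\ref{prop:fir}}\label{app}

\begin{proof}
\emph{Construction.} Let $L$ be the smallest power of $4$ with $L\ge8N^5$. The Rudin--Shapiro recursion \cite{Rud} produces signs $\epsilon_1,\dots,\epsilon_L$ with $|\sum_k\epsilon_k\e^{\iu k\xi}|\le\sqrt{2L}$ for all real $\xi$. For $1\le j\le N$, let $\theta_j\in\ell_2(\Z)$ take the value $\epsilon_k/\sqrt L$ at the point $(NL+j)k$ for $1\le k\le L$, and vanish elsewhere. Then $\fn{\theta_j}=1$, and convolution with $\theta_j$ has norm at most $\sqrt2$ on $\ell_2(\Z)$.

Suppose that $(NL+j)k=(NL+j')k'$ with $1\le k,k'\le L$. Then $NL|k-k'|=|jk-j'k'|<NL$, so $k=k'$ and $j=j'$. This has two consequences for $j\ne j'$. First, $\theta_j$ and $\theta_{j'}$ have disjoint supports. Second, by considering differences of support points, any two translates of these supports share at most one point. Therefore
\begin{equation}\label{eq:corr}
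|\langle\theta_j(t-\cdot),\theta_{j'}(t'-\cdot)\rangle|\le1/L\qquad(j\neq j',\ t,t'\in\Z).
\end{equation}

Let $a_1^\T,\dots,a_N^\T$ be the rows of $\X$, and note that $\|a_i\|\le\nu$. For $\zeta\in\ell_2(\Z,\R^N)$ put $(\mathcal Z\zeta)_i(t)=a_i^\T\zeta(t-i)$. The required map is
\[
v\mapsto\mathcal Z\zeta,\qquad\text{where }\zeta_j=\theta_j*v .
\]
It is a convolution with rational coefficients supported in $\{1,\dots,D\}$, where $D=NL(L+1)+N$. These coefficients can be computed in polynomial time.

\emph{Lower bound.} For a unit vector $b\in\R^N$, the sequence $v=\sum_jb_j\theta_j(-\,\cdot)$ has norm one and gives $\zeta(0)=b$. Hence $\|(\mathcal Z\zeta)(i)\|\ge|a_i^\T b|$ for $1\le i\le N$. Maximizing over $b$ proves $\Gamma\ge\nu$.

\emph{Upper bound.} Every $\zeta\in\ell_2(\Z,\R^N)$ satisfies
\begin{equation}\label{eq:two}
\fn{\mathcal Z\zeta}_4^2\le\nu^2\fn{\zeta}^2\qquad\text{and}\qquad\fn{\mathcal Z\zeta}_4^2\le N\nu^2\fn{\zeta}\sup_t\|\zeta(t)\| .
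\end{equation}
Indeed, the left-hand side is the $\ell_2$-norm of the sequence $\sum_{i,\tau}(a_i^\T\zeta(\tau))^2\delta_{\tau+i}$, where $\delta_t$ is the unit impulse at $t$. The two estimates follow from the triangle inequality in $\tau$ and in $i$, respectively.

Now let $\fn{v}=1$ and $\zeta_j=\theta_j*v$, so that $\fn{\zeta}^2\le2N$. Split $\zeta=\zeta'+\zeta''$, where $\zeta'$ retains the entries $\zeta_j(t)$ of modulus greater than $1/(2N^2)$. The second estimate in \eqref{eq:two} gives
\[
\fn{\mathcal Z\zeta''}_4^2\le N\nu^2\sqrt{2N}\,\frac{\sqrt N}{2N^2}\le\nu^2 .
\]
The sequence $\zeta'$ has at most $8N^5\le L$ nonzero entries, each of the form $\langle v,\theta_j(t-\cdot)\rangle$. Consider the Gram matrix of the corresponding vectors $\theta_j(t-\cdot)$. Its diagonal blocks, one for each $j$, have norm at most $2$. By \eqref{eq:corr}, the rest of the matrix has norm at most $1$. Thus $\fn{\zeta'}^2\le3$, and the first estimate in \eqref{eq:two} gives $\fn{\mathcal Z\zeta'}_4\le\sqrt3\,\nu$. Altogether, $\Gamma\le(1+\sqrt3)\nu\le3\nu$.
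\end{proof}

\end{document}
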